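# A CLASSIFICATION OF SMOOTH STABILIZERS FOR UNSTABLE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu proposed replacing the usual stabilizer $\langle v,w\rangle$ of equilibrium programming by $-\|v-w\|^2$, since both are strongly skew-symmetric. We determine how far such a replacement can go. We require that, on every compact convex set, the approximate equilibria of the Tikhonov function, taken at nearly the least feasible tolerance, converge to a single solution. Consider stabilizers of class $C^1$ in dimension $n\ge3$, or of class $C^2$ for $n=2$. Exactly two families work for all continuous monotone variational inequalities: diagonally convex stabilizers with a strictly pseudomonotone diagonal gradient, and negative Bregman divergences (up to a function of $v$). For any other such stabilizer and any vanishing sequence of regularization parameters, we construct a $C^\infty$ problem with exact data on which no choice of tolerances guarantees convergence. Only the first family works for all continuous skew-symmetric problems that are convex in $w$. For an arbitrary norm in dimension $n\ge2$, the negative squared distance works for all continuous monotone variational inequalities exactly when the space is Euclidean or is a strictly convex plane.

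**Key words.** Equilibrium programming; ill-posed problem; stabilization method; strong skew symmetry; Bregman divergence; counterexample

## 1. Introduction

Convex minimization, saddle point problems and variational inequalities are special cases of the problem of equilibrium programming: find

$$v_*\in W,\qquad \Phi(v_*,v_*)\le\Phi(v_*,w)\quad\forall w\in W.\tag{1.1}$$

Throughout, $W$ is a nonempty compact convex subset of a fixed open convex set $X\subseteq\mathbb R^n$. We write $\mathcal E$ for the class of problems (1.1) in which $\Phi$ is continuous, convex in $w$ and **skew-symmetric**:

$$\Phi(w,w)-\Phi(w,v)-\Phi(v,w)+\Phi(v,v)\ge0.\tag{1.2}$$

For such problems the solution set $W_*$ is nonempty, compact and convex. The subclass $\mathcal V$ consists of the variational inequalities $\Phi(v,w)=\langle F(v),w\rangle$ with $F$ continuous and monotone.

Problem (1.1) is unstable under errors in $\Phi$. The stabilization method therefore chooses a **stabilizer** $\Omega(v,w)$ and returns an $\varepsilon$-equilibrium of the Tikhonov function $\Phi+\alpha\Omega$. For variational inequalities this goes back to Browder [1]. Equilibrium problems with inexact data were treated by Antipin, Vasil'ev and Shpirko [2, 3], and the customary stabilizer $\langle v,w\rangle$ leads to the normal solution. Later selection results, such as [4, 5, 6], also use convex regularizing terms and give sufficient conditions. Necessary conditions of a different kind, concerning the discrepancy in variational regularization, appear in [7].

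Xu [8] suggested that the relevant property of a stabilizer is **strong skew symmetry**, that is, (1.2) for $\Omega$ with $\mu\|v-w\|^2$, $\mu>0$, on the right. He studied $-\|v-w\|^2$, which has this property but is concave in $w$. His Theorem 2.8 gives convergence to the *set* $W_*$. This raises two questions. Can the conclusion be improved to convergence to a point? Which other stabilizers can be used?

To state the answers, we call any locally Lipschitz function $\Omega$ on $X\times X$ a stabilizer, and put

$$h(v,w)=\Omega(v,v)-\Omega(v,w),\qquad G_\alpha(v)=\max_{w\in W}\big[\Phi(v,v)-\Phi(v,w)+\alpha h(v,w)\big]\ge0.$$

The $\varepsilon$-equilibria of the Tikhonov function form the set $\{G_\alpha\le\varepsilon\}$. Whenever it is nonempty, it contains $M_\alpha=\operatorname{Argmin}_W G_\alpha$.

**Definition 1.1.** The stabilizer **regularizes** a problem if there is $v_*\in W_*$ such that $v_j\to v_*$ whenever

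$$0<\alpha_j\to0,\qquad G_{\alpha_j}(v_j)\le\min_W G_{\alpha_j}+o(\alpha_j).\tag{1.3}$$

It is **defective** if for every positive sequence $\alpha_j\to0$ there are a simplex $W\subset X$ of dimension at most three and a convex $f\in C^\infty(\mathbb R^n)$ such that, for $\Phi(v,w)=\langle\nabla f(v),w\rangle$, some sequence $v_j\in M_{\alpha_j}$ diverges.

A uniform error $\delta$ in $\Phi$ changes $G_\alpha$ by at most $2\delta$. So (1.3) covers inexact data with $\delta=o(\alpha)$, provided the tolerance is within $o(\alpha)$ of the least feasible one. A defective stabilizer fails with exact data, whatever the tolerances. We take $W$ to be known exactly, so the penalty term of [8] is absent.

**Definition 1.2.** A stabilizer $\Omega\in C^1$, with diagonal gradient $g(v)=\nabla_w\Omega(v,w)|_{w=v}$, is of **Browder type** if, for all $v\ne w$,

$$h(v,w)\le\langle g(v),v-w\rangle,\tag{1.4}$$

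$$\langle g(v),w-v\rangle\ge0\ \Longrightarrow\ \langle g(w),w-v\rangle>0.\tag{1.5}$$

A stabilizer is of **Bregman type** if, for some strictly convex $\phi\in C^1(X)$,

$$h(v,w)=D_\phi(w,v):=\phi(w)-\phi(v)-\langle\nabla\phi(v),w-v\rangle.$$

Condition (1.4) is the differentiable form of diagonal convexity [9], and (1.5) is strict pseudomonotonicity. The stabilizer $\langle v,w\rangle$ is of Browder type, and $-\|v-w\|^2$ is of Bregman type.

Our main result is that, among smooth stabilizers, there is no third type. Table 1 gives the precise scope. No skew symmetry, convexity or sign condition is imposed on $\Omega$.

| Stabilizers considered | Class | Those that regularize the whole class | Theorem |
|---|---|---|---|
| $C^1$ with $n\ge3$, or $C^2$ with $n=2$ | $\mathcal V$ | Browder type or Bregman type | 4.2 |
| $C^1$ with $n\ge2$ | $\mathcal E$ | Browder type | 4.3 |
| $-N(v-w)^2$, $N$ a norm on $X=\mathbb R^n$, $n\ge2$ | $\mathcal V$ | $N$ Euclidean, or $n=2$ and $N$ strictly convex | 4.4 |

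*Table 1. Summary of the results.*

Thus Theorem 2.8 of [8] cannot be improved to convergence to a point. Moreover, strong skew symmetry does not suffice even for variational inequalities: for $n\ge2$, every proper convex combination of $\langle v,w\rangle$ and $-\|v-w\|^2$ is defective.

The closest ideas come from outside regularization theory. Bregman divergences are characterized by the fact that the mean minimizes the expected loss (Savage [10]; Banerjee, Guo and Wang [11]; see also [12]). For squared norms this property characterizes inner product spaces [13]. The exceptional role of the plane resembles that in the Garkavi–Klee theorem on Chebyshev centres; see [14]. In [10, 11, 13] the property of the mean is a hypothesis. Our task is to derive its first-order form from the convergence of the method.

Section 2 proves sufficiency, Section 3 constructs the counterexamples, and Section 4 shows that they cover all remaining cases.

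## 2. Stabilizers for which the method converges

### 2.1. Preliminary considerations

For $v,m\in W$ let

$$K(v,m)=\max\Big\{\sum\lambda_ih(v,w_i):\ w_i\in W,\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \sum\lambda_iw_i=m\Big\}.$$

Thus $K(v,\cdot)$ is the concave envelope of $h(v,\cdot)$ on $W$. By Carathéodory's argument the maximum is attained at affinely independent points. The function $K$ is bounded, upper semicontinuous, and Lipschitz in $v$ uniformly in $m$. It is continuous on $W\times\operatorname{ri}W$, where $\operatorname{ri}$ denotes relative interior.

For a compact convex set $S\subseteq W$ and $v\in S$, put

$$C^0_S(v)=\{v+t(s-v):s\in S,\ t\ge0\},\qquad C_S(v)=\overline{C_S^0(v)},$$

$$\Lambda_S(v)=\max\{K(v,m):m\in W\cap C_S(v)\}.$$

*Remark 2.1.* The supremum of $K(v,\cdot)$ over $W\cap C^0_S(v)$ also equals $\Lambda_S(v)$. If $S$ meets $\operatorname{ri}W$, so does the supremum over $\operatorname{ri}W\cap C_S^0(v)$.

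Indeed, take $s_0\in\operatorname{ri}S\subseteq\operatorname{ri}C_S(v)$ and $m\in W\cap C_S(v)$. For $0<t<1$ the point $(1-t)m+ts_0$ lies in $W\cap C^0_S(v)$, and in the second case also in $\operatorname{ri}W$. Use concavity and let $t\to0$.

**Proposition 2.2.** *Consider a problem in $\mathcal V$ with solution set $S$, and let $\bar v$ be a limit point of a sequence satisfying (1.3). Then $\bar v\in S$ and*

$$K(\bar v,s)\le\inf_S\Lambda_S\qquad\forall s\in S.\tag{2.1}$$

*If $S$ meets $\operatorname{ri}W$, then $\bar v$ minimizes $\Lambda_S$ on $S$.*

*Proof.* Fix $v\in S$ and a vector $p$ in the normal cone to $S$ at $v$. Let $z_\alpha$ solve the variational inequality on $W$ with operator $F(z)+\alpha(z-v-p)$. By the Browder–Tikhonov theorem ([1]; [15, Section 12.2]), $z_\alpha$ tends to the projection of $v+p$ onto $S$, which is $v$. Since

$$\langle F(z_\alpha),z_\alpha-w\rangle\le\alpha\langle v+p-z_\alpha,z_\alpha-w\rangle\qquad\forall w\in W,$$

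we obtain

$$\limsup_{\alpha\to0}\alpha^{-1}\min G_\alpha\le\max_{m\in W}\big[K(v,m)+\langle p,v-m\rangle\big].$$

The infimum of $\langle p,v-m\rangle$ over the normal cone is $0$ for $m\in C_S(v)$ and $-\infty$ otherwise. By Sion's minimax theorem, the infimum of the right side over $p$ is therefore $\Lambda_S(v)$. Hence

$$\limsup_j\alpha_j^{-1}G_{\alpha_j}(v_j)\le\inf_S\Lambda_S.\tag{2.2}$$

Pass to a subsequence with $v_j\to\bar v$. Since $G_{\alpha_j}(v_j)\to0$, we have $\bar v\in S$. Averaging over $w$ in the definition of $G_\alpha$ gives

$$G_{\alpha_j}(v_j)\ge\langle F(v_j),v_j-m\rangle+\alpha_jK(v_j,m),\qquad m\in W.\tag{2.3}$$

Monotonicity gives $\langle F(v_j),v_j-s\rangle\ge0$ for $s\in S$. Taking $m=s$ proves (2.1).

Now suppose $m=\bar v+t(s-\bar v)\in\operatorname{ri}W$, where $s\in S$ and $t\ge0$. For large $j$ the point $m_j=v_j+t(s-v_j)$ lies in $W$, and $\langle F(v_j),v_j-m_j\rangle\ge0$. By (2.2) and (2.3), $K(\bar v,m)\le\inf_S\Lambda_S$. Remark 2.1 completes the proof. ∎

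### 2.2. The convergence theorem

Part 1) below is a routine variant of the classical argument.

**Theorem 2.3.**

**1)** *A stabilizer of Browder type regularizes every problem in $\mathcal E$.*

**2)** *A stabilizer of Bregman type regularizes every problem in $\mathcal V$.*

**3)** *If $n=2$ and $N$ is a strictly convex norm, then $-N(v-w)^2$ regularizes every problem in $\mathcal V$.*

*Proof.* Let $\bar v$ be a limit point of a sequence satisfying (1.3), and let $S=W_*$.

1) By Ky Fan's inequality, $\Phi(v,w)+\alpha\langle g(v),w\rangle$ has an equilibrium point. By (1.4), $G_\alpha$ vanishes there. So $G_{\alpha_j}(v_j)=o(\alpha_j)$ and $\bar v\in S$.

For $s\in S$, (1.2) gives $\Phi(v_j,v_j)-\Phi(v_j,s)\ge0$, whence $h(\bar v,s)\le0$. Since $S$ is convex, it follows that $\langle g(\bar v),s-\bar v\rangle\ge0$ for all $s\in S$. By (1.5), at most one point of $S$ has this property.

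2) The map $v\mapsto\operatorname{Argmax}_{m\in S}K(v,m)$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $s\in S$. By concavity, the inequality $K(s,m)\le K(s,s)$ extends from $S$ to $W\cap C_S^0(s)$. Thus $\Lambda_S(s)=K(s,s)$. We show that $\bar v=s$.

Write $h(v,\nu)=\int h(v,w)\,d\nu(w)$. Choose a probability measure $\nu$ on $W$ with affinely independent atoms, mean $s$ and $h(s,\nu)=K(s,s)$. If $\bar v\ne s$, then

$$K(\bar v,s)\ge h(\bar v,\nu)=h(s,\nu)+D_\phi(s,\bar v)>\Lambda_S(s),$$

contrary to (2.1).

3) Choose $s$ and $\nu$ in the same way, and suppose $\bar v\ne s$. For a measure $\nu'$ with at most two atoms, $h(\cdot,\nu')$ is strictly convex and is minimal at the mean of $\nu'$. This follows from

$$\lambda N(v-w_0)^2+(1-\lambda)N(v-w_1)^2\ge\lambda(1-\lambda)N(w_0-w_1)^2,$$

which is an equality at the mean. So if $\nu$ has at most two atoms, we again contradict (2.1).

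Otherwise $s$ is interior to the triangle spanned by the atoms, and hence to $W$. The line through $s$ and $\bar v$ meets the boundary of this triangle at points $a$ and $b$, labelled so that $s$ lies between $a$ and $\bar v$. Let $\nu_a,\nu_b$ be the measures on the vertices with means $a,b$. Each has at most two atoms, and $\nu$ is a proper convex combination of them.

Since $b\in C_S(s)$, we have $h(s,\nu_b)\le K(s,s)$, and so $h(s,\nu_a)\ge K(s,s)$. Since $a\in C_S(\bar v)$,

$$\Lambda_S(\bar v)\ge h(\bar v,\nu_a)>h(s,\nu_a)\ge\Lambda_S(s).$$

This contradicts Proposition 2.2. ∎

## 3. Problems on which the method diverges

We shall find nested triangles $S$ for which the minimizer of $\Lambda_S$ jumps between two vertices. A single operator can then make each triangle act as the solution set at its own scale of $\alpha$.

### 3.1. Auxiliary statements

**Proposition 3.1.** *Let $S_1\supseteq S_2\supseteq\cdots$ be polytopes in $W$ that meet $\operatorname{ri}W$. Suppose each $\Lambda_{S_q}$ has a unique minimizer $s_q$, and the sequence $\{s_q\}$ diverges. Then for every positive sequence $\alpha_j\to0$ there is a convex $f\in C^\infty(\mathbb R^n)$ such that, for $F=\nabla f$, every sequence $v_j\in M_{\alpha_j}$ diverges.*

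*Proof.* Let $\chi\in C^\infty(\mathbb R)$ be convex, zero on $(-\infty,0]$ and positive elsewhere. Describe $S_q$ by finitely many affine inequalities $l\le0$, and let $f_q$ be the sum of the functions $\chi\circ l$. We construct $f=\sum c_qf_q$ with $c_q>0$ inductively.

The variational inequality with operator $F_q=\sum_{i\le q}c_i\nabla f_i$ has solution set $S_q$. By Proposition 2.2 there is $j_q>j_{q-1}$ such that its set $M_{\alpha_{j_q}}$ lies in the open ball of radius $1/q$ about $s_q$. By compactness, this remains true for every operator within some uniform distance $\eta_q>0$ of $F_q$ on $W$.

Choose each $c_i$ so small that $\|c_i\nabla f_i\|\le2^{-i}\eta_q$ on $W$ for all $q<i$, and so that the $C^i$ norm of $c_if_i$ on the ball of radius $i$ is at most $2^{-i}$. Then $f$ is smooth and convex, and $\|v_{j_q}-s_q\|<1/q$ for all $q$. ∎

**Definition 3.2.** A tuple $(w_0,\dots,w_k)$ in $X$, $k\ge1$, is **exposed from** $v$ with constant $c>0$ if, for all probability vectors $\lambda$,

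$$\Gamma(\lambda):=\sum\lambda_ih(v,w_i)-h\Big(v,\sum\lambda_iw_i\Big)\ge c\,(1-\max_i\lambda_i).\tag{3.1}$$

The points need not be affinely independent.

**Proposition 3.3.**

**1)** *If the $w_i$ are distinct and $h(v,\cdot)$ is strictly convex on their convex hull, then (3.1) holds with $c=\min\{\Gamma(\lambda):\max_i\lambda_i\le1/2\}>0$.*

**2)** *If $h\in C^1$, then (3.1) persists, with constant $c/2$, under small changes of $v,w_0,\dots,w_k$.*

*Proof.* 1) The function $\Gamma$ is concave, zero at the vertices of the simplex of probability vectors, and positive elsewhere. If $\lambda_i>1/2$, then $\lambda$ is a convex combination of the $i$th vertex and a vector $\lambda'$ with $\lambda'_i=1/2$, the latter having weight $2(1-\lambda_i)$. This gives (3.1).

2) The change in $\Gamma$ vanishes at the vertices and has uniformly small gradient. The distance from $\lambda$ to the nearest vertex is at most $2(1-\max_i\lambda_i)$. ∎

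### 3.2. Description of the examples

**Theorem 3.4.** *Suppose that*

**1)** *$w_0,\dots,w_k\in X$ are affinely independent, where $k\in\{1,2\}$ and $k<n$, and $a=\sum\lambda^0_iw_i$ is a convex combination with all $\lambda_i^0>0$;*

**2)** *the tuple is exposed, with one constant $c$, from all $v$ near $a$;*

**3)** *the numbers $h(a,w_i)$ are not all equal;*

**4)** *each $h(\cdot,w_i)$ is either $C^1$, or convex and differentiable at $a$, and*

$$d:=\sum\lambda_i^0\nabla_vh(a,w_i)\ne0.$$

*Then $\Omega$ is defective.*

*Proof.* Let $T=\operatorname{conv}\{w_i\}$, and define $L(v,m)=\sum\lambda_ih(v,w_i)$ for $m=\sum\lambda_iw_i\in T$. This function is affine in $m$.

*Step 1: two directions.* By 3), there is a vector $e_0$ with $a\pm e_0\in T$ such that

$$P(v):=L(v,a+e_0)-L(v,a)$$

is positive at $v=a$. Since $k<n$, there is a vector $e$ not parallel to $T$ with $\langle d,e\rangle<0$. Choose $\xi_0,\kappa>0$ such that $\langle d,e-\xi e_0\rangle\le-2\kappa$ for $0\le\xi\le2\xi_0$.

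In both cases of 4),

$$h(v',w_i)-h(v,w_i)=\langle\nabla_vh(a,w_i),v'-v\rangle+o(\|v'-v\|)\qquad\text{as }v,v'\to a.$$

Hence there is an open ball $U$ about $a$, with $\overline U\subset X$, on which 2) holds and

$$\inf_UL(\cdot,a+e_0)>\sup_UL(\cdot,a),\tag{3.2}$$

$$L\big(v+t(e-\xi e_0),m\big)\le L(v,m)-\kappa t.\tag{3.3}$$

In (3.3), $t\ge0$, $0\le\xi\le2\xi_0$, $m\in T\cap U$, and both first arguments lie in $U$. By (3.2), $P>0$ on $U$.

*Step 2: the feasible set.* Let $W=\operatorname{conv}(T\cup\{a+\eta e\})$ with $\eta>0$ small. This is a simplex of dimension $k+1$. Each $w\in W$ has the form $w=m+\theta\eta e$, where $0\le\theta\le1$ and $m\in(1-\theta)T+\theta a$. The point $m$ depends affinely on $w$.

For $v\in U$, the Lipschitz property and (3.1) give

$$h(v,w)\le L(v,m)-c\,\theta(1-\max_i\lambda_i^0)+C\theta\eta,$$

with $C$ independent of small $\eta$. Fix $\eta$ so that the right side is at most $L(v,m)$. This affine majorant of $h(v,\cdot)$ also majorizes $K(v,\cdot)$, while $K\ge L$ on $T$.

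Write $z(x,y)=a+xe_0+ye$. Points of $W$ in this plane have $y\ge0$, and $W$ contains the triangle with vertices $z(\pm1,0)$, $z(0,\eta)$. For $v\in U\cap W$ and $z(x,y)\in W$ we have shown that

$$K(v,z(x,y))\le L(v,a)+xP(v),\quad\text{with equality if }y=0.\tag{3.4}$$

*Step 3: the function $\Lambda_S$ for a triangle.* For small $r,t>0$ and $0<\xi\le2\xi_0$, put

$$b_1=z(0,r),\qquad b_2=z(-\xi t,r+t),\qquad S=\operatorname{conv}\{a,b_1,b_2\}\subset U\cap W.$$

Note that $b_1\in\operatorname{ri}W$. The line through $b_1,b_2$ meets $y=0$ at $a'=z(\xi r,0)\in T\cap U$. There are three cases for $v\in S$.

- If $v\in[a,b_1]$, then $C_S(v)$ contains $a$ and lies in $\{x\le0\}$. By (3.4), $\Lambda_S(v)=L(v,a)$. By (3.3), this strictly decreases towards $b_1$.
- If $v\in(b_1,b_2]$, then $C_S(v)$ contains $a'$ and lies in $\{x+\xi y\le\xi r\}$. Since $y\ge0$ on $W$, we get $\Lambda_S(v)=L(v,a')$. This strictly decreases towards $b_2$.
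- Otherwise $C_S(v)$ is the whole plane or the half-plane $\{(r+t)x+\xi ty\ge0\}$. It contains $a+e_0$, so $\Lambda_S(v)>\Lambda_S(b_1)$ by (3.2).

Put $\Delta=L(b_2,a')-L(b_1,a)$. The unique minimizer of $\Lambda_S$ is $b_1$ if $\Delta>0$, and $b_2$ if $\Delta<0$.

*Step 4: nested triangles.* Take $\xi=\xi_0$ and $r$ small. At $t=0$ we have $\Delta=\xi_0rP(b_1)>0$, and by (3.3) $\Delta$ decreases in $t$ at rate at least $\kappa$. So $\Delta=0$ for some positive $t=O(r)$. Fix these values and the corresponding $b_1,b_2$.

For small $\beta_1,\beta_2\ge0$ consider

$$S(\beta_1,\beta_2)=\operatorname{conv}\{a,\ b_1+\beta_1e,\ b_2+\beta_2(e-\xi_0e_0)\}.$$

These triangles increase with each parameter. They have the form of Step 3, with

$$r'=r+\beta_1,\qquad t'=t+\beta_2-\beta_1,\qquad \xi'=\xi_0(t+\beta_2)/t'.$$

Their quantity $\Delta(\beta_1,\beta_2)$ is continuous. By (3.3), $\Delta(0,\beta_2)<0$ for $\beta_2>0$. Also $\Delta(\beta_1,0)>0$ for $\beta_1>0$, because $\xi'r'>\xi_0r$, $P(b_2)>0$ and $L(b_1+\beta_1e,a)<L(b_1,a)$.

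We can therefore choose positive pairs $(\beta_1,\beta_2)$, decreasing to zero in both coordinates, along which the sign of $\Delta$ alternates. The triangles are nested, and their minimizers accumulate at both $b_1$ and $b_2$. Apply Proposition 3.1. ∎

**Corollary 3.5.** *Let $\Omega\in C^1$ be not defective. If condition 1) of Theorem 3.4 holds and the tuple is exposed from $a$, then*

$$\sum\lambda_i^0\nabla_vh(a,w_i)=0.\tag{3.5}$$

*Proof.* Condition 2) follows from Proposition 3.3, so (3.5) holds under condition 3). If 3) fails, replace $w_0$ by $w_0+t(w_1-w_0)$ with small $t>0$. This strictly lowers $h(a,w_0)$, by (3.1), and preserves 1) and 2) with nearby weights. Let $t\to0$. ∎

The second example applies to stabilizers of Bregman type, including that of [8].

**Theorem 3.6.** *Suppose that on a segment $W\subset X$, parametrized by $[-2,2]$, we have $h(v,w)=D_\phi(w,v)$ with $\phi\in C^2$ strictly convex. Then there are a problem in $\mathcal E$ on $W$ and a number $\rho>0$ such that $\operatorname{diam}M_\alpha\ge\rho$ for all sufficiently small $\alpha>0$.*

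*Proof.* Put $R_i(v)=\max\{h(v,-i),h(v,i)\}$ for $i=1,2$. Strict convexity in $w$ gives $R_2>R_1$. Since $\partial_vh=\phi''(v)(v-w)$, the function $R_1$ strictly decreases up to a point of $(-1,1)$ and then strictly increases. Choose $c<c'$ with

$$\min R_1<c<c'<\min\{R_1(-1),\,R_1(1),\,\min R_2\}.$$

On the interval $\{R_1\le c'\}\subset(-1,1)$ set

$$\theta=(R_1-c)_+(R_2-R_1).$$

Taking $c'$ close to $c$ ensures $\theta\le1$. Extend $\theta$ continuously to $W$, with values in $[0,1]$ and with $\theta(v)=1$ for $|v|\ge1$. Define

$$\Phi(v,w)=\theta(v)\ell(w),\qquad\ell(w)=(|w|-1)_+.$$

The left side of (1.2) is $(\theta(v)-\theta(w))(\ell(v)-\ell(w))$. It is nonnegative because $\theta=1$ wherever $\ell>0$. So the problem belongs to $\mathcal E$.

The function maximized in $G_\alpha(v)$ is convex on each of $[-2,-1]$, $[-1,1]$, $[1,2]$. Therefore

$$G_\alpha=\ell+\max\{\alpha R_1,\ \alpha R_2-\theta\}.$$

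Let $\alpha<\min\{c'-c,\ \min(R_2-R_1)\}$.

- Where $R_1>c+\alpha$, we have $G_\alpha/\alpha>c+\alpha$.
- Where $R_1\le c$, we have $G_\alpha/\alpha=R_2>c+\alpha$.
- Where $c<R_1\le c+\alpha$, we have $G_\alpha/\alpha=R_1+(R_2-R_1)(c+\alpha-R_1)/\alpha\ge c+\alpha$, with equality exactly when $R_1=c+\alpha$.

Thus $M_\alpha$ consists of two points on opposite sides of the fixed nondegenerate interval $\{R_1\le c\}$. ∎

*Remark 3.7.* For $\Omega=-(v-w)^2$ on $[-2,2]$ one can take $c=9/4$. For every small $\alpha$ and every $\varepsilon$, the set of $\varepsilon$-equilibria is then empty or has diameter greater than $1$.

This does not conflict with Theorems 3.2 and 3.4 of [8]. They assume that the Tikhonov function is convex in $w$, and that assumption forces a unique solution. Indeed, for $s,s'\in W_*$ the convex function $\Phi(s,\cdot)-\alpha\|s-\cdot\|^2$ on $W$ has nonnegative directional derivatives at $s$. Hence $\Phi(s,s')-\Phi(s,s)\ge\alpha\|s-s'\|^2$. Adding the symmetric inequality and using (1.2) gives $s=s'$.

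## 4. Classification of stabilizers

### 4.1. An auxiliary theorem

Identity (3.5) is available only for exposed tuples. We show that a single violation of (1.4) forces every pair of distinct points to be exposed from each point between them.

**Theorem 4.1.** *Let $n\ge2$, and let $\Omega\in C^1$ be neither defective nor of Browder type. Then $g\equiv0$. Moreover, on the intersection of $X$ with any line, $h(v,w)=D_\phi(w,v)$ for a strictly convex $C^2$ function $\phi$ of one variable.*

*Proof.* We begin with an observation:

$(*)$ *A segment $J\subset X$ contains at most one point $v$ with $h(v,\cdot)\le0$ on $J$.*

Indeed, for $W=J$ and $F=0$, two such points would belong to every $M_\alpha$, and $\Omega$ would be defective.

*Step 1: visible points.* Say that $w$ is *visible* from $v$ if the pair $(v,w)$ is exposed from $v$. By Proposition 3.3, this is an open condition on $(v,w)$, and it holds if $w\ne v$ and $h(v,\cdot)$ is strictly convex on $[v,w]$.

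Suppose that (1.4) fails at $(v,w)$. The function $\sigma(t)=h(v,v+t(w-v))/t$ is $C^1$ on $(0,1]$ and extends continuously to $0$, with $\sigma(0)<\sigma(1)$. By Sard's theorem, almost every $y\in(\sigma(0),\sigma(1))$ is a regular value. For such $y$ let $t_y$ be the first root of $\sigma=y$.

The function $t(y-\sigma(t))$ is positive on $(0,t_y)$ and vanishes at both ends with nonzero derivative. So $v+t_y(w-v)$ is visible from $v$. If in addition $\sigma<\sigma(1)$ on $[0,1)$, then $t_y\to1$ as $y\uparrow\sigma(1)$, and $w$ is a limit of visible points of the segment.

*Step 2: $g\equiv0$.* Let $O$ be the open set of points $v$ for which (1.4) fails for some $w$. If $O$ were empty, then (1.5) would fail for some $v\ne w$. Both $h(v,\cdot)$ and $h(w,\cdot)$ would then be nonpositive on $[v,w]$, contrary to $(*)$. So $O\ne\varnothing$.

Let $a\in O$ and let $w$ be visible from $a$. For small $t>0$ the pair $(a-t(w-a),w)$ is exposed from $a$, so (3.5) gives

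$$\nabla_vh(a,a-t(w-a))=-t\,\nabla_vh(a,w).\tag{4.1}$$

Letting $t\to0$ gives $\nabla_vh(a,a)=0$. Since $h(v,v)\equiv0$, we have $g(a)=\nabla_vh(a,a)=0$.

At a boundary point $z\in X$ of $O$ we have $g(z)=0$ and (1.4), so $h(z,\cdot)\le0$. By $(*)$ there is at most one such point. Since $n\ge2$, removing a point leaves $X$ connected. Thus $O$ omits at most one point of $X$, and $g\equiv0$.

*Step 3: one-sided formulas on a line.* Identify the intersection of $X$ with a line with an open interval $I$. Let $O_+$ be the open set of $v\in I$ from which some $w>v$ is visible, and define $O_-$ with $w<v$. Since $g=0$, Step 1 applies whenever $h(v,w)>0$. By $(*)$, the set $O_+\cup O_-$ omits at most one point of $I$.

Let $w>a$ be visible from $a$. For all $u<v$ near $a$, the pair $(u,w)$ is exposed from $v$, and (3.5) yields

$$\frac{\partial_vh(v,u)}{v-u}=\frac{\partial_vh(v,w)}{v-w}.\tag{4.2}$$

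Hence $H_+(v)=\lim_{u\uparrow v}\partial_vh(v,u)/(v-u)$ exists and is continuous on $O_+$, and

$$\partial_vh(v,w)=H_+(v)(v-w)\quad\text{whenever }w>v\text{ is visible from }v.\tag{4.3}$$

Integrating (4.2) in the first variable, we get

$$h(v,u)=\int_u^vH_+(s)(s-u)\,ds\qquad\text{for }u\le v\text{ near }a.\tag{4.4}$$

The mirror statements hold on $O_-$ with a function $H_-$.

Suppose that $H_+>0$ on a dense subset of a neighbourhood of $a\in O_+$. By (4.4), $h(a,\cdot)$ is strictly convex just to the left of $a$, so nearby points $u<a$ are visible from $a$. Comparing (4.2) with the mirror form of (4.3), we conclude that

$$a\in O_-\quad\text{and}\quad H_-(a)=H_+(a).\tag{4.5}$$

*Step 4: positivity.* We claim that $Z=\{v\in O_+\cap O_-:H_+(v)=H_-(v)>0\}$ is dense in $I$.

Let $J\subset I$ be a nondegenerate compact interval. By $(*)$, $h(v,w)>0$ for some $v,w\in J$, and by symmetry we may assume $v<w$. Since $g=0$, the quotient $Q(v,w)=h(v,w)/(w-v)$ extends continuously by zero to the diagonal of $\{(v,w)\in J^2:v\le w\}$.

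Take a maximum point $(v,w)$ of $Q$, with $w$ least for this $v$. By Step 1, $w$ is a limit of points visible from $v$, so the identity in (4.3) holds at $(v,w)$. Maximality gives

$$0\ge\partial_vQ(v,w)=-H_+(v)+\frac{Q(v,w)}{w-v}.$$

Thus $H_+(v)>0$, and $v\in Z$ by (4.5). This proves the claim.

Consequently (4.5) holds at every point of $O_+$, and its mirror form holds on $O_-$. So $O_+=O_-$ and $H_+=H_-=:H$, where $H$ is positive on a dense set. On a component $I'$ of $O_+$ choose $\phi$ with $\phi''=H$. It is strictly convex, and (4.4) and its mirror form give $h(v,w)=D_\phi(w,v)$ near the diagonal of $I'\times I'$.

*Step 5: continuation.* Let $J\subset I'$ be a compact interval of length $|J|>0$. Let $\rho\in(0,|J|]$ be the largest number such that $h(v,w)=D_\phi(w,v)$ for all $v,w\in J$ with $|v-w|\le\rho$.

By strict convexity, $w$ is visible from $v$ whenever $v,w\in J$ and $0<|v-w|\le\rho$. By openness and compactness, this remains true with some $\rho'>\rho$. For these pairs $\partial_vh(v,w)=H(v)(v-w)$. Integrating from $v=w$ extends the equality with $D_\phi$ to $|v-w|\le\rho'$. Hence $\rho=|J|$, and the equality holds on $I'\times I'$.

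Finally, suppose that $O_+$ omits a point $z\in I$. Then $I\cap(z,\infty)$ is a component. For $w>z$, the positive number $h(v,w)=\int_v^wH(s)(w-s)\,ds$ increases as $v\downarrow z$. So $h(z,w)>0$ and $z\in O_+$, a contradiction. Thus $I'=I$. ∎

### 4.2. The main theorems

**Theorem 4.2.** *Let either $n\ge3$ and $\Omega\in C^1$, or $n=2$ and $\Omega\in C^2$. The following are equivalent:*

**1)** *$\Omega$ regularizes every problem in $\mathcal V$;*

**2)** *$\Omega$ is not defective;*

**3)** *$\Omega$ is of Browder type or of Bregman type.*

*Proof.* The implication 1) ⇒ 2) is immediate, and 3) ⇒ 1) follows from Theorem 2.3. Suppose that 2) holds and that $\Omega$ is not of Browder type.

Fix $a\in X$ and put $B(z)=\nabla_vh(a,a+z)$. By Theorem 4.1, $h(a,\cdot)$ is strictly convex on every line through $a$. So Corollary 3.5 gives (4.1) for all $w\in X$ and $t>0$ for which it is defined. Therefore $B$ extends to $\mathbb R^n$ with $B(tz)=tB(z)$ for all real $t$.

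We claim that $B$ is linear. If $\Omega\in C^2$, this follows from differentiability at $0$. Let $n\ge3$. For small $z\ne0$, the collinear triple $(a+z,a-z,a)$ is exposed from $a$. By Proposition 3.3, so is

$$(a+z+y,\ a-z,\ a-y)$$

for all sufficiently small $y$. If $y$ is not parallel to $z$, these points are affinely independent and have centroid $a$. Corollary 3.5 gives $B(z+y)=B(z)+B(y)$.

By homogeneity this holds for every $z\ne0$ and all $y$ sufficiently small depending on $z$. Thus, for any linearly independent $z,y$, the function $t\mapsto B(z+ty)$ has derivative $B(y)$ everywhere. So $B$ is additive, and the claim follows.

We have shown that $\nabla_vh(v,w)$ is affine in $w$. Fix $v_0\in X$ and put $\phi=h(v_0,\cdot)$. Integration along $[v_0,v]$ shows that $h(v,w)-\phi(w)$ is affine in $w$. Since $h(v,\cdot)$ and its gradient vanish at $v$, we obtain $h(v,w)=D_\phi(w,v)$. This is positive for $w\ne v$ by Theorem 4.1, so $\phi$ is strictly convex. ∎

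**Theorem 4.3.** *Let $n\ge2$ and $\Omega\in C^1$. Then $\Omega$ regularizes every problem in $\mathcal E$ if and only if it is of Browder type.*

*Proof.* Sufficiency is part 1) of Theorem 2.3. A stabilizer that is not of Browder type is either defective or, by Theorem 4.1, satisfies the hypothesis of Theorem 3.6. In both cases it fails on a problem in $\mathcal E$. ∎

**Theorem 4.4.** *Let $n\ge2$, let $N$ be any norm on $X=\mathbb R^n$, and let $\Omega(v,w)=-N(v-w)^2$. If $N$ comes from an inner product, or if $n=2$ and $N$ is strictly convex, then $\Omega$ regularizes every problem in $\mathcal V$. In all other cases $\Omega$ is defective.*

*Proof.* The first assertion follows from Theorem 2.3.

Suppose that the unit sphere contains a segment $[x-y,x+y]$ with $y\ne0$. Then $N(y)\le1$. Take $F=0$ and $W=\operatorname{conv}\{x,-x,y\}$. Every $v$ satisfies $\max\{N(v-x),N(v+x)\}\ge1$, so $G_\alpha\ge\alpha$. Equality holds on the whole segment $[0,y]$. Hence $\Omega$ is defective.

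Now let $n\ge3$, let $N$ be strictly convex, and suppose that $\Omega$ is not defective. Put $\psi=N^2$. For almost every pair $(x,y)$, the vectors are linearly independent, $N(x)\ne N(y)$, and $\psi$ is differentiable at $x$, $y$ and $x\pm y$.

Apply Theorem 3.4 with $a=0$ to the triples $(x\pm y,-x,\mp y)$. Its condition 2) holds because the constant in part 1) of Proposition 3.3 is continuous in $v$. So $d=0$, that is,

$$\nabla\psi(x\pm y)=\nabla\psi(x)\pm\nabla\psi(y).$$

Euler's identity $2\psi(z)=\langle\nabla\psi(z),z\rangle$ now gives

$$\psi(x+y)+\psi(x-y)=2\psi(x)+2\psi(y).$$

By continuity this holds for all $x,y$. By the Jordan–von Neumann theorem, $N$ comes from an inner product. ∎

**Corollary 4.5.** *Let $X=\mathbb R^n$ with $n\ge2$.*

**1)** *For every $0<\theta<1$, the strongly skew-symmetric stabilizer $\theta\langle v,w\rangle-(1-\theta)\|v-w\|^2$ is defective.*

**2)** *Let $\Omega$ depend only on $v-w$ and have the smoothness required in Theorem 4.2. It regularizes every problem in $\mathcal V$ if and only if $\Omega=\mathrm{const}-\|A(v-w)\|^2$ with $A$ invertible. No such stabilizer regularizes every problem in $\mathcal E$.*

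*Proof.* 1) Strict concavity in $w$ excludes (1.4), and $g(v)=\theta v\not\equiv0$ excludes Bregman type. Apply Theorem 4.2.

2) Here $g$ is constant, so (1.5) fails when $w-v$ is orthogonal to $g$. Thus $\Omega$ is not of Browder type. If $h(v,w)=\psi(w-v)$ is a Bregman divergence, then $\psi(w-v)-\psi(w)$ is affine in $w$, and $\nabla\psi(0)=0$. So $\nabla\psi$ is additive and continuous, and $\psi$ is a positive definite quadratic form. Conversely, every such form gives a Bregman divergence. Apply Theorems 4.2 and 4.3. ∎

In this sense the stabilizer of [8] is, up to a linear change of variables and a constant, the only smooth translation-invariant choice.

*Remark 4.6.* The assumption $\Omega\in C^2$ for $n=2$ in Theorem 4.2 cannot be weakened to $C^1$. The stabilizer $-\|v-w\|_4^2$ in the plane is $C^1$ and regularizes every problem in $\mathcal V$, but by the proof of Corollary 4.5 it is of neither type. We do not classify the $C^1$ stabilizers for $\mathcal V$ in the plane, and we give no classification for $n=1$.
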